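# Summable Step Sizes in Distributed Subgradient-Free Optimization: An Exact Threshold for Reaching a Non-smooth Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed Kiefer–Wolfowitz algorithm of Wang, Zhao, Hong and Zamani has summable step sizes. We ask when such an algorithm converges exactly to the minimizer. Under Gaussian observation noise it never does so with probability one, and with the recommended gains it does so with probability zero. For dither widths $c_k$ satisfying a smallness condition, we find the exact threshold: the probability is positive if $\lim kc_k^2/\log\log k$ exceeds an explicit constant determined by the sharpness of the minimum, and zero if the limit is smaller. This holds in every dimension, with local constraints, over time-varying networks. Suitable gains give the error $O((\log\log k)^4/\sqrt k)$ with probability arbitrarily close to one. We also prove that summability is necessary for such speed. At a generic sharp interior minimum, no non-summable step sizes give the rate $k^{-p}$ with $p>1/3$, even with positive probability.

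## I. Introduction

In many networked problems, agents must minimize a sum of convex functions that they can only measure with noise. The classical tools are the Kiefer–Wolfowitz (KW) algorithm [2] and its versions with randomized differences [3], [4]. Wang, Zhao, Hong and Zamani [1] combined randomized differences with projected consensus [5], [6] to treat non-smooth objectives.

Their step sizes $\iota_k$ satisfy $\sum\iota_k<\infty$, the opposite of the usual requirement. They recommend $\iota_k=k^{-3/2}$ with dither width $c_k=k^{-1/2}$, and state that the minimizer is reached almost surely. Theorem 1 below shows that this statement is false. (The last proof in their appendix bounds partial sums of positive series by the order of their tails.) Their hypothesis nevertheless deserves study. Near a kink the restoring force does not vanish, so a finite total step length may suffice to hold the iterates there forever.

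Summable steps are known to help when subgradients are available. The deterministic case is treated in [7], [8]. The closest stochastic results are [9], [10], which use restarts and step decay to reach a prescribed accuracy on sharp problems with high probability. They give sufficient conditions and assume bounded second moments, whereas a KW difference has variance of order $c_k^{-2}$. With noisy function values, centralized adaptive methods attain $k^{-1/2}$ up to logarithms for general convex functions [11], [12], and without logarithms in dimension one [13]. These results do not describe the KW recursion with predetermined gains.

We therefore ask when a KW algorithm with summable steps converges exactly to the minimizer, and whether summability gains anything. To our knowledge, neither question has been studied. Our contributions are as follows.

- (a) We show that the agents converge to a common random point whose law has full support. For the gains recommended in [1], this law has no atoms.
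- (b) We find the threshold, with its exact constant, at which an atom appears at the minimizer. The recommended gains miss it only by powers of $\log\log k$. Inserting such powers gives the rate $k^{-1/2}$ up to a power of $\log\log k$.
- (c) We prove that, among all deterministic gains with $c_k\to0$, only summable steps can beat the exponent $1/3$ at a generic sharp interior minimum. A better exponent and almost sure success are thus incompatible.

The threshold is analogous to Hajek's critical cooling constant for simulated annealing [14]. Our proofs adapt three classical devices: change of measure along an optimal exit path [15], Tanaka's interior-ball bound on reflection [16], and the Itô–Tanaka method of bounding the time spent near kinks.

Section II gives preliminaries and the problem, and Section III the algorithm and hypotheses. Section IV contains the main results, Section V an example, and Section VI conclusions.

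**Notations.** The norm is Euclidean, $P_X$ is the projection onto $X$, and a bar denotes an average over agents. We put $\ell_k=\log\log(k+15)$. Constants $C$ may depend on the problem data and on fixed parameters, but not on time.

## II. Mathematical Preliminaries and Problem Formulation

### A. Mathematical Preliminaries

*Non-smooth analysis.* Let $f$ be convex and $L$-Lipschitz, and let $X$ be closed and convex. Let $\phi$ equal $f$ on $X$ and $+\infty$ elsewhere.

**Lemma 1** ([17, Ch. III]). For $y(0)\in X$ and bounded measurable $\lambda(t)$, the inclusion $\dot y\in\lambda-\partial\phi(y)$ has a unique absolutely continuous solution, which stays in $X$. The distance between two solutions with the same $\lambda$ is nonincreasing. For almost every $t$, we have $\|\dot y\|\le L+\|\lambda\|$ and
$$f(y)-f(z)+\langle z-y,\lambda-\dot y\rangle\le0\quad\text{for all }z\in X.\tag{1}$$

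*Euclidean norm inequalities.*

**Lemma 2.** Let $X_1,\dots,X_n$ be closed convex sets whose intersection $X$ contains the ball with center $x^\circ$ and radius $r_0$. For every $x$:

- (a) $\|P_{X_i}x-x^\circ\|^2\le\|x-x^\circ\|^2-2r_0\|x-P_{X_i}x\|$;
- (b) $\operatorname{dist}(x,X)\le r_0^{-1}\|x-x^\circ\|\max_i\operatorname{dist}(x,X_i)$.

*Proof.* For (a), let $p=x-P_{X_i}x\ne0$. The projection inequality at the point $x^\circ+r_0p/\|p\|$ gives $\langle p,P_{X_i}x-x^\circ\rangle\ge r_0\|p\|$. Now expand $\|x-x^\circ\|^2$. For (b), as in [6], let $d$ be the maximum. Then $(r_0x+dx^\circ)/(r_0+d)$ belongs to every $X_i$. ∎

*Probability theory.*

**Lemma 3.** Let $(\mathcal F_k)$ be a filtration.

- (a) If $E\in\mathcal F_\infty$, then $\mathbb P(E|\mathcal F_k)\to\mathbf 1_E$ almost surely (a.s.).
- (b) If $E_k\in\mathcal F_{k+1}$ and $\sum\mathbb P(E_k|\mathcal F_k)=\infty$ a.s., then a.s. infinitely many $E_k$ occur.
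- (c) If $Q$ is a probability measure with $Q(E)>0$, then $\log\mathbb P(E)\ge-(\mathrm{KL}(Q\|\mathbb P)+\log2)/Q(E)$.

Parts (a) and (b) are due to Lévy [18]. Part (c) follows from the data-processing inequality for relative entropy.

### B. Problem Formulation

There are $n$ agents, who solve
$$\min\ f(\xi)=\frac1n\sum_{i=1}^nf^i(\xi)\quad\text{subject to}\quad\xi\in X=\bigcap_{i=1}^nX_i\subset\mathbb R^m.$$
Agent $i$ knows $X_i$ and observes noisy values of $f^i$. Fix a minimizer $\xi^*$ and define
$$\mu=\inf_{x\in X\setminus\{\xi^*\}}\frac{f(x)-f(\xi^*)}{\|x-\xi^*\|}.$$
The minimum is *sharp* if $\mu>0$. This holds, for example, for every piecewise linear problem on a polytope with a unique solution. The point $\xi^*$ may lie on the boundary of $X$.

## III. Distributed Algorithm and Hypotheses

### A. The Algorithm with Randomized Differences

We study the two-sided algorithm of [1] without modification. For a dither $\Delta\in\mathbb R^m$, let $V$ be the vector of reciprocals of its coordinates.

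**Algorithm 1.** Starting from a deterministic $\xi^i_1\in X_i$, agent $i$ computes
$$x^i_k=\sum_jw^{ij}_k\xi^j_k,$$
$$d^i_k=\frac{f^i(x^i_k+c_k\Delta^i_k)-f^i(x^i_k-c_k\Delta^i_k)+\omega^i_k}{2c_k}\,V^i_k,$$
$$\xi^i_{k+1}=P_{X_i}(x^i_k-\iota_kd^i_k).$$

Here $\omega^i_k$ is the difference of the two observation errors. Throughout, the gains $\iota_k,c_k$ are positive and deterministic, and $c_k\to0$.

### B. Hypotheses and Technical Lemmas

**Hypothesis 1.** Each $f^i$ is convex and $L$-Lipschitz on $\mathbb R^m$. Each $X_i$ is compact and convex, and $X$ contains a ball with center $x^\circ$ and radius $r_0>0$.

**Hypothesis 2.** The matrices $W_k=[w^{ij}_k]$ are deterministic and doubly stochastic. Their diagonal entries and their positive entries are bounded away from zero. The union of the communication graphs over each window of some fixed length is strongly connected.

**Hypothesis 3.** All dither coordinates are i.i.d., bounded, and bounded away from zero. Their reciprocals have mean zero and second moment $b^2$. The $\omega^i_k$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the dithers.

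**Hypothesis 4.** The sequences $\iota_k$ and $c_k$ are regularly varying with indices $-1-\epsilon$ and $-\delta$, where $0<\epsilon\le\delta<\frac12+\epsilon$. The following limit exists:
$$A=\lim_{k\to\infty}kc_k^2/\ell_k\in[0,\infty].$$

The range of exponents is that of [1]. The interior ball, the common dither law and the Gaussian noise are additional assumptions, all satisfied in the simulation of [1]. To control the bias of the differences, we sometimes assume
$$c_k^3=o(\iota_k),\qquad\text{or}\qquad m=1\ \text{ and }\ c_k=o(k\iota_k).\tag{B}$$

Let $\mathcal F_k$ be generated by the dithers and noises before time $k$. Put
$$s_k=\frac{\iota_k}{c_k},\qquad\nu^2=\frac{\sigma^2b^2}{4n},\qquad R_k=\sum_{j\ge k}\iota_j,\qquad\tau_k^2=\nu^2\sum_{j\ge k}s_j^2,$$
$$D_k(y)^2=\frac1n\sum_i\|\xi^i_k-y\|^2,\qquad e_k=\max_i\|\xi^i_k-\bar\xi_k\|,\qquad z_k=P_X\bar\xi_k.$$
Lemma 2(b) gives $\|z_k-\bar\xi_k\|\le Ce_k$.

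Write $\xi^i_{k+1}=x^i_k+u^i_k+p^i_k$, where $u^i_k=-\iota_kd^i_k$ and $p^i_k$ is the displacement caused by the projection. Then $\bar\xi_{k+1}=\bar\xi_k+\bar u_k+\bar p_k$. The conditional mean of $u^i_k$ is $-\iota_kg^i_k(x^i_k)$, where
$$g^i_k(x)=\frac{\mathbb E\big[(f^i(x+c_k\Delta)-f^i(x-c_k\Delta))V\big]}{2c_k}.$$
The map $g^i_k$ is bounded by $C$ and is $(C/c_k)$-Lipschitz. Moreover,
$$\mathbb E V\Delta^\top=I,\quad\mathbb E VV^\top=b^2I,\quad\|u^i_k\|\le Cs_k(1+|\omega^i_k|),\quad\mathbb E[\bar u_k\bar u_k^\top|\mathcal F_k]\succeq\nu^2s_k^2I.$$

**Lemma 4.** Under Hypotheses 1–3, for $y,y'\in X$ we have $\frac1n\sum_i\|x^i_k-y\|^2\le D_k(y)^2$ and
$$D_{k+1}(y')^2\le D_k(y)^2+\frac1n\sum_i\Big(2\langle x^i_k-y,u^i_k+y-y'\rangle+\|u^i_k+y-y'\|^2\Big),\tag{2}$$
$$\frac{2r_0}n\sum_i\|p^i_k\|\le D_k(x^\circ)^2-D_{k+1}(x^\circ)^2+\frac1n\sum_i\Big(2\langle x^i_k-x^\circ,u^i_k\rangle+\|u^i_k\|^2\Big).\tag{3}$$
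There is also $\beta\in(0,1)$ such that, for $k\ge K$,
$$e_k\le C\beta^{k-K}e_K+C\sum_{j=K}^{k-1}\beta^{k-j}\sum_i(\|u^i_j\|+\|p^i_j\|).\tag{4}$$

*Proof.* The first claim follows from convexity and double stochasticity. Nonexpansiveness of the projections then gives (2), and Lemma 2(a) gives (3). The entries of $W_k\cdots W_j$ differ from $1/n$ by at most $C\beta^{k-j}$ [5]. Unrolling the recursion gives (4). ∎

## IV. Main Results

We first identify the limit. We then decide when it can equal $\xi^*$, and finally show that fast convergence requires summable steps.

**Theorem 1.** Assume Hypotheses 1–3, $\sum\iota_k<\infty$ and $\sum s_k^2<\infty$. Then all agents converge a.s. to a common point $\xi_\infty$, whose law has support $X$. In particular, $\mathbb P(\xi_\infty=\xi^*)<1$. There is a constant $C_0$ such that, for every $\mathcal F_k$-measurable $y\in X$,
$$\mathbb E\big[\|\xi_\infty-y\|^2\,\big|\,\mathcal F_k\big]^{1/2}\le D_k(y)+C_0(R_k+\tau_k).\tag{5}$$

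The proof uses the following lemma, which is proved in the Appendix.

**Lemma 5.** Under Hypotheses 1–3 there is $\beta_0\in(0,1)$ such that $\mathbb P(D_k(z)<\beta_0^k)>0$ for every $z\in X$ and all large $k$.

*Proof of Theorem 1.* Taking expectations in (3) and summing gives
$$\mathbb E\sum_{k,i}\|p^i_k\|<\infty.\tag{6}$$
The series $\sum\bar u_k$ is an absolutely convergent series plus an $L^2$-bounded martingale. Hence $\bar\xi_k$ converges a.s. Since $u^i_k,p^i_k\to0$ a.s., (4) gives $e_k\to0$. The common limit belongs to every $X_i$.

Let $a_j=\mathbb E[D_j(y)^2|\mathcal F_k]$ and $a_*=\sup_{j\ge k}a_j<\infty$. By (2), $a_{j+1}\le a_j+C\iota_j\sqrt{a_j}+Cs_j^2$. Thus $a_*\le a_k+CR_k\sqrt{a_*}+C\tau_k^2$, which implies (5). Lemma 5 and (5) show that $\xi_\infty$ lies in any given neighborhood of any $z\in X$ with positive probability. ∎

We now state the main result.

**Theorem 2.** Assume Hypotheses 1–4, and put
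$$A^*=\frac{\epsilon\nu^2}{\mu^2}=\frac{\epsilon\,\sigma^2b^2}{4n\mu^2}\in(0,\infty].$$

- (a) If $A=0$, then $\mathbb P(\xi_\infty=z)=0$ for every $z$.
- (b) If (B) holds and $A<A^*$, then $\mathbb P(\xi_\infty=\xi^*)=0$.
- (c) If (B) holds and $A>A^*$, then with positive probability $\xi_\infty=\xi^*$ and
$$\max_i\|\xi^i_k-\xi^*\|=O(k\iota_k).$$
If $\iota_k$ is replaced by $a\iota_k$, this probability tends to one as $a\to\infty$.

The constant $A^*$ does not involve the dimension, the communication graphs or the overall size of the steps. To interpret it, note that Karamata's theorem [19] gives
$$R_k\sim\frac{k\iota_k}{\epsilon},\qquad\tau_k^2\sim\frac{\nu^2ks_k^2}{1+2\epsilon-2\delta}.$$
Since $0<A<\infty$ forces $\delta=\frac12$, for $\mu>0$ we obtain
$$\frac{\mu^2R_k^2}{2\ell_k\tau_k^2}\longrightarrow\frac A{A^*}.\tag{7}$$
Thus the remaining pull $\mu R_k$ must exceed the iterated-logarithm envelope of the remaining noise.

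The proof compares the algorithm with a chosen path over a block of times $[K,NK]$. Fix an integer $N\ge2$ and constants $B\ge1$ and $\theta>0$. Write $\iota,c,s,\ell$ for the values at time $K$, and put
$$\rho=\rho_K=K\iota+s\sqrt{K\ell}.$$
Then $R_K+\tau_K\sqrt\ell\le C\rho$. If $A>0$, then $\rho$ is comparable to $R_K$. If $A=0$, then $K\iota=o(\rho)$.

A *plan* consists of $\mathcal F_K$-measurable points $y_k\in X$ and vectors $h_k$ on the block, such that
$$D_K(y_K)\le B\rho,\qquad\|h_k\|+\|y_{k+1}-y_k\|\le B\rho/K.\tag{8}$$
Given $\mathcal F_K$, let $Q$ be the law of the block under which the dithers keep their law and the variables
$$\tilde\omega^i_k=\omega^i_k+2\langle h_k,V^i_k\rangle/(b^2s_k)$$
are i.i.d. $N(0,\sigma^2)$, independent of the dithers. This adds $h_k$ to the conditional mean of each $u^i_k$. The chain rule for relative entropy gives
$$\mathrm{KL}\big(Q\,\|\,\mathbb P(\cdot|\mathcal F_K)\big)=\sum_{k=K}^{NK-1}\frac{\|h_k\|^2}{2\nu^2s_k^2}.\tag{9}$$
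Finally, define
$$Z_k=\big(D_k(y_k)^2+\theta^2\rho^2\big)^{1/2},$$
$$\Phi_k=\iota_k\big(f(y_k)-f(z_k)\big)+\langle z_k-y_k,\;h_k+y_k-y_{k+1}\rangle.$$
The next two lemmas are proved in the Appendix.

**Lemma 6.** Assume Hypotheses 1–4, and either $A=0$ or (B). For each plan there is a $Q$-martingale $M$ with the following properties as $K\to\infty$.

(i) With $Q$-probability at least $1-C(\log K)^{-4}$, we have $\max_kZ_k\le C\rho$ and $\sum_k\iota_ke_k=o(\rho^2)$ over the block, and
$$Z_l-Z_j\le\sum_{k=j}^{l-1}\frac{\Phi_k}{Z_k}+M_l-M_j+o(\rho)\quad\text{for all }K\le j\le l\le NK.\tag{10}$$

(ii) For fixed $\alpha>0$ and deterministic $j,j'$ in the block with $j'-j\ge K/B$,
$$Q\Big(\max_{j\le l\le j'}|M_l-M_j|>\alpha\sqrt{2\ell(\tau_j^2-\tau_{j'}^2)}\Big)\le(\log K)^{-\alpha^2+o(1)}.\tag{11}$$

The constants and $o(\cdot)$ bounds are deterministic, and uniform over plans and states at time $K$. They are also uniform under the replacement of $\iota_k$ by $a\iota_k$ with $a\ge1$, as long as the resulting $\rho$ is at most $B$.

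**Lemma 7.** Assume Hypotheses 1–4. Let $A=0$ and $z\in X$, or let $0<A<A^*$ and $z=\xi^*$. There are $\gamma>0$ and $\chi<1$ such that the following holds for every large $N$, a suitable $B$, every fixed $\theta$, and all large $K$. Every $\mathcal F_K$-measurable $y_K\in X$ with $D_K(y_K)\le\rho$ starts a plan for which
$$\|y_{NK}-z\|\ge\gamma\rho,\qquad\mathrm{KL}\big(Q\,\|\,\mathbb P(\cdot|\mathcal F_K)\big)\le\chi\ell,\qquad\sum_k\Phi_k/Z_k\le o(\rho).$$
The last bound is deterministic and uniform in $y_K$.

*Proof of Theorem 2(a) and (b).* Take $z,\gamma,\chi$ as in Lemma 7, and put $\theta=\gamma/8$. Both $R_k$ and $\tau_k$ vary regularly with negative index. We can therefore fix $N$ so large that Lemma 7 applies and
$$C_0(R_{NK}+\tau_{NK})\le\gamma\rho_K/4\quad\text{for large }K.$$

We first select times at which the agents nearly agree. By (4) and (6), $\sum_{k=K}^{2K}\mathbb Ee_k\le C(1+Ks_K)$. Hence there are deterministic $K_j\in[(2N)^j,2(2N)^j]$ with
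$$\mathbb Ee_{K_j}\le C(K_j^{-1}+s_{K_j})\le K_j^{-1/2+o(1)}\rho_{K_j}.$$
The last step uses $s_k\ge k^{-1-o(1)}$, which holds because $\delta\ge\epsilon$. By the Borel–Cantelli lemma, a.s. the events $G_j=\{e_{K_j}\le K_j^{-1/4}\rho_{K_j}\}$ occur for all large $j$.

On $G_j$, put $K=K_j$ and use the plan of Lemma 7 starting at $y_K=z_K$. Then $D_K(y_K)\le Ce_K=o(\rho)$. Let
$$E_j=G_j\cap\{D_{NK}(y_{NK})\le\gamma\rho/4\}.$$
This event belongs to $\mathcal F_{K_{j+1}}$ because $NK_j\le K_{j+1}$.

By (11) with a small fixed $\alpha$, we have $M_{NK}-M_K\le\gamma\rho/16$ with $Q$-probability tending to one. Then (10) gives $Q(E_j)\to1$, uniformly on $G_j$. Since $\chi<1$, Lemma 3(c) yields
$$\mathbb P(E_j|\mathcal F_{K_j})\ge1/\log K_j\quad\text{on }G_j,\text{ for large }j.$$
As $\log K_j=O(j)$, Lemma 3(b) shows that a.s. infinitely many $E_j$ occur.

On $E_j$, the right side of (5), with $k=NK_j$ and $y=y_{NK_j}$, is at most $\gamma\rho/2$. Markov's inequality gives $\mathbb P(\xi_\infty=z|\mathcal F_{NK_j})\le1/4$. This happens infinitely often, so Lemma 3(a) forces $\xi_\infty\ne z$ a.s. ∎

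*Proof of Theorem 2(c).* Here $\mu>0$. By (7), there are $\alpha\in(1,2)$ and $\eta\in(0,1/6)$ such that
$$\alpha\tau_k\sqrt{2\ell_k}\le(1-6\eta)\mu R_k\quad\text{for large }k.$$
Write $K'=\lceil qK\rceil$. By regular variation we can choose $q\in(1,2)$ close to one, then $N\ge3$ large, and then $\theta$ small, so that for large $K$
$$R_K\le\tfrac32R_{K'},\qquad2\alpha\sqrt{2\ell(\tau_K^2-\tau_{K'}^2)}\le\eta\mu R_{K'},$$
$$R_{NK}\le\eta R_{K'},\qquad\theta\rho\le\eta^2\mu R_{NK}.$$

Abbreviate $D_k=D_k(\xi^*)$, and call a time $k$ *near* if $D_k\le\eta\mu R_k$. Suppose that a large $K$ is near. Use the plan $y_k=\xi^*$, $h_k=0$, with $B$ large, so that $Q=\mathbb P(\cdot|\mathcal F_K)$.

Apply (11) on $[K,K']$ and on $[K',NK]$. Outside an event of conditional probability at most $(\log K)^{-\alpha}$, the conclusions of Lemma 6(i) hold and
$$M_{NK}-M_j\le(1-5\eta)\mu R_{K'}\quad\text{for all }j\in[K,K'].$$

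We claim that $[K',NK]$ then contains a near time. Suppose not, and let $j$ be the last near time in $[K,K')$. Then $Z_j\le2\eta\mu R_{K'}$. At all times in the block,
$$\Phi_k\le-\mu\iota_k\|z_k-\xi^*\|\le\min\{0,\,-\mu\iota_kD_k+C\iota_ke_k\}.$$
At times that are not near, $\theta\rho\le\eta D_k$, so $D_k/Z_k\ge1-\eta$. Therefore
$$\sum_{k=j}^{NK-1}\frac{\Phi_k}{Z_k}\le-(1-\eta)\mu(R_{K'}-R_{NK})+o(\rho)\le-(1-2\eta)\mu R_{K'}+o(\rho).$$
Now (10) gives
$$Z_{NK}\le\big[2\eta-(1-2\eta)+(1-5\eta)+o(1)\big]\mu R_{K'}<0.$$
This contradiction proves the claim.

Start from a near time $K_0$, and let $K_{j+1}$ be the first near time in $[\lceil qK_j\rceil,NK_j]$. These are stopping times, and $K_j\ge q^jK_0$. The conditional probability that some block fails is at most
$$\sum_{j\ge0}(\log K_0+j\log q)^{-\alpha},\tag{12}$$
which tends to zero as $K_0\to\infty$. If no block fails, then $D_k\le C\rho_{K_j}\le Ck\iota_k$ for $k\in[K_j,K_{j+1}]$. Since $R_k$ decays polynomially, Lemma 5 shows that every large deterministic $K_0$ is near with positive probability. This proves the first assertion.

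Replacing $\iota_k$ by $a\iota_k$ multiplies $R_k$, $\tau_k$ and $\rho_k$ by $a$, so the choices above remain valid. In terms of the original sequences, let $K_0$ be the last index with $\eta\mu aR_{K_0}\ge\operatorname{diam}\bigcup_iX_i$. This time is surely near, and $K_0\to\infty$ as $a\to\infty$. Also $a\rho_K\le CaR_{K+1}\le C$ for $K\ge K_0$, so Lemma 6 applies uniformly in $a$. The bound (12) finishes the proof. ∎

**Corollary 1.** Assume Hypotheses 1–3 and $\mu>0$.

- (a) Take the gains $\iota_k=k^{-1-\epsilon}$ and $c_k=k^{-\delta}$ of [1], with exponents as in Hypothesis 4. If $\delta\ge\frac12$, then $\mathbb P(\xi_\infty=\xi^*)=0$. This probability is positive if $\frac{1+\epsilon}3<\delta<\frac12$, or if $m=1$ and $\epsilon<\delta<\frac12$.
- (b) Take $\iota_k=ak^{-3/2}\ell_k^4$ and $c_k=k^{-1/2}\ell_k$. Then $\max_i\|\xi^i_k-\xi^*\|=O(\ell_k^4/\sqrt k)$ with probability tending to one as $a\to\infty$.

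**Remark 1.** Condition (B) cannot simply be deleted from Theorem 2(c). Take $n=m=1$, $X=[-1,1]$, $f(x)=\mu|x|$, dithers $\pm1$, and power gains with $0<\mu<\epsilon=\delta<\frac12$. Then $A=\infty$.

Consider two runs that share their dithers and noises from time $K$ on, and converge to zero without further projections. Their distance is multiplied by at least $1-\mu/k$ at step $k$. It is also at most $2\mu R_k=O(k^{-\epsilon})$, so the runs coincide. Given the future randomness, at most one value of $\xi_K$ therefore leads to such a run. Since $\xi_K$ has no atoms in $(-1,1)$ for $K\ge2$, a union over $K$ gives $\mathbb P(\xi_\infty=0)=0$.

We next show that no other gains remove the failure probability in Corollary 1(b) while keeping its rate. With $f'$ denoting the directional derivative, put
$$g^*=\lim_{k\to\infty}\bar g_k(\xi^*)=\tfrac12\mathbb E\big[(f'(\xi^*;\Delta)-f'(\xi^*;-\Delta))V\big].$$
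For sharp problems, $g^*\ne0$ is generic. Indeed, adding $\langle t,\cdot\rangle$ to $f$ with $\|t\|<\mu$ preserves the sharp minimizer and adds $t$ to $g^*$.

**Theorem 3.** Assume Hypotheses 1–3, $\xi^*\in\operatorname{int}X$ and $g^*\ne0$. Let the gains be arbitrary, with $c_k\to0$. Let $r_k>0$ be nonincreasing with $\sum r_k^3<\infty$. If the event
$$\max_i\|\xi^i_k-\xi^*\|=O(r_k)$$
has positive probability, then $\sum\iota_k<\infty$ and $\sum s_k^2<\infty$. Consequently, this event never has probability one.

*Proof.* Take $\xi^*=0$. After multiplying $r_k$ by a constant, there is $K_0$ such that
$$E=\{\max_i\|\xi^i_k\|\le r_k\text{ for all }k\ge K_0\}$$
has positive probability. Let $E_K\in\mathcal F_K$ impose these inequalities only up to time $K$. Since $E_K$ decreases to $E$, we have $\mathbb P(E|E_K)\ge\frac12$ for large $K$. Fix such a $K$, work conditionally on $E_K$, and put
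$$r=r_K,\qquad\Gamma=\sum_{k=K}^{2K-1}\iota_k,\qquad S=\sum_{k=K}^{2K-1}s_k^2,\qquad v=g^*/\|g^*\|.$$

For large $K$, states of norm at most $r$ are interior to $X$, so they were not moved by the projection. On $E$ we thus have $\|u^1_k\|\le2r$ for $k\ge K$. Given the past and the current dither, a coordinate of $u^1_k$ is Gaussian with standard deviation at least $s_k/C$. Hence $\frac12\le Cr/s_k$, that is, $s_k\le Cr$.

Let $T$ be the first $k\ge K$ with $\max_i\|\xi^i_k\|>r$, capped at $2K$. Then $\mathbb P(T>k)\ge\frac12$ for $k<2K$. Put
$$Y_k=\Big\langle v,\ \bar\xi_K+\sum_{j=K}^{k-1}\bar u_j\Big\rangle.$$
For $K\le k<T$ we have $Y_k=\langle v,\bar\xi_k\rangle$, so $|Y_k|\le r$. Bounding the last jump by the largest jump gives
$$\mathbb EY_T^2\le2r^2+2\Big(\sum_{k=K}^{2K-1}\mathbb E\|\bar u_k\|^4\Big)^{1/2}\le2r^2+Cr\sqrt S.$$
On $\{T>k\}$, we also have $\mathbb E[Y_{k+1}^2-Y_k^2|\mathcal F_k]\ge\nu^2s_k^2-Cr\iota_k$. Thus $\mathbb EY_T^2\ge\nu^2S/2-Cr\Gamma$. Together these bounds yield
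$$S+\mathbb EY_T^2\le C(r^2+r\Gamma).\tag{13}$$

For large $K$, the Lipschitz bound on $g^i_k$ gives, on $\{T>k\}$,
$$\mathbb E[Y_k-Y_{k+1}|\mathcal F_k]\ge\tfrac12\|g^*\|\iota_k-Crs_k.$$
Sum over the block, and use $\sum s_k\le\sqrt{KS}$ and (13). This gives
$$\Gamma\le C(1+r\sqrt K)\sqrt{r^2+r\Gamma},\qquad\text{hence}\qquad\Gamma\le C(r+Kr^3).$$

Now sum over $K=2^j$. Cauchy condensation gives $\sum2^jr_{2^j}^3<\infty$, which also implies $\sum r_{2^j}<\infty$. So $\sum\iota_k<\infty$, and (13) gives $\sum s_k^2<\infty$. The last assertion follows from Theorem 1. ∎

## V. An Example

The simulation in [1] has five agents on $[-100,100]$, with $f^i(\xi)=(\xi-a_i)^2$ and $(a_i)=(3,2,1,0,-1)$. The noise has $\sigma=1$, and the dithers are uniform on $[-1,-\frac12]\cup[\frac12,1]$, so $b^2=2$. The quadratics can be made Lipschitz by changing them outside the queried interval. The gains have $A=0$, so by Theorem 2(a) the limit a.s. differs from the minimizer $1$.

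Now use the quantile losses $f^i(\xi)=|\xi-a_i|+\xi/10$. The minimizer is again $1$, and the adjacent slopes of $f$ are $-1/10$ and $3/10$. Thus $\mu=g^*=\nu^2=1/10$. Take
$$\iota_k=ak^{-3/2}\ell_k,\qquad c_k=\sqrt{A\ell_k/k}.$$
Then (B) holds and $A^*=5$.

- If $A<5$, the agents a.s. miss the minimizer, for every $a$.
- If $A>5$, they converge to it at the rate $\ell_k/\sqrt k$, with probability tending to one as $a\to\infty$.
- For any non-summable steps and any $c_k\to0$, Theorem 3 gives $\limsup_k k^p\max_i|\xi^i_k-1|=\infty$ a.s., for every $p>1/3$.

## VI. Conclusions

Under (B), a distributed KW algorithm with summable steps can reach a sharp minimizer when $A>A^*$, and cannot when $A<A^*$. Summability always leaves a positive failure probability, but it is generically necessary for any rate exponent above $1/3$. We have not decided the case $A=A^*$, which includes $\mu=0$ with $A=\infty$. Nor have we classified the gains with $A>0$ that violate (B).

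## Appendix

### A. Proof of Lemma 5

Let $\Pi^i_k$ be the orthogonal projection onto the line spanned by $V^i_k$. Since $V$ is bounded and $\mathbb EVV^\top=b^2I$, we have $\mathbb E\Pi^i_k\succeq\kappa_0I$ for some $\kappa_0\in(0,1)$.

Given the dithers, choose the noise values successively so that $u^i_k=-\Pi^i_k(x^i_k-z)$. For this steered run, (2) gives $\mathbb ED_{k+1}(z)^2\le(1-\kappa_0)\mathbb ED_k(z)^2$. Fix $\beta_0\in(\sqrt{1-\kappa_0},1)$. For large $k$, the steered run satisfies $D_k(z)<\beta_0^k$ on a set of dithers of positive probability.

For fixed dithers, $D_k(z)$ is a continuous function of finitely many noise values, whose joint density is everywhere positive. The lemma follows. ∎

### B. Proof of Lemma 6

All probabilities and conditional expectations refer to $Q$. On the block, the gains are comparable to their values at $K$. Moreover,
$$\rho/K=o(s),\qquad s=o(\rho),\qquad Ks^2\le\rho^2/\ell,\qquad\rho\le B.$$
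The first three relations are unchanged when $\iota_k$ becomes $a\iota_k$, and (B) only improves for $a\ge1$. This gives the stated uniformity in all the estimates below.

Write $u^i_k=h_k-\iota_kg^i_k(x^i_k)+\zeta^i_k$. Given $\mathcal F_k$, the $\zeta^i_k$ are independent and centered. Each equals $-s_k\tilde\omega^i_kV^i_k/2$ plus a term of size $O(\rho/K)$ that does not involve $\tilde\omega^i_k$. Its covariance therefore lies between $n\nu^2s_k^2I$ and $(1+o(1))n\nu^2s_k^2I$.

Chebyshev's inequality shows that $\sum_{k,i}(\tilde\omega^i_k)^2\le CK$ outside an event of probability $C/K$. We discard that event, so that
$$\sum_{k,i}\|u^i_k\|^2\le CKs^2,\qquad\sum_{k,i}\|u^i_k\|\le CKs.\tag{14}$$

*Step 1: martingale bounds.* Let $Y$ be a martingale on a subinterval of the block, starting at zero, with increments bounded by $Cs(1+\sum_i|\tilde\omega^i_k|)$. Suppose that its conditional variances $v_k$ sum to at most a deterministic $\Sigma\ge Ks^2/C$. For $|t|s\le1$, Taylor's formula gives
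$$\mathbb E[e^{t(Y_{k+1}-Y_k)}|\mathcal F_k]\le\exp\big(t^2v_k/2+C|t|^3s^3\big).$$
Take $t=\pm\alpha\sqrt{2\ell/\Sigma}$, for which $K|t|^3s^3\to0$. The maximal inequality for nonnegative supermartingales gives, for large $K$ and uniformly for bounded $\alpha$,
$$Q\big(\max|Y_k|>\alpha\sqrt{2\ell\Sigma}\big)\le4(\log K)^{-\alpha^2}.\tag{15}$$
With $\alpha=2$ and $\Sigma=CKs^2$, the martingale stays within $C\rho$ outside an event of probability $4(\log K)^{-4}$. We discard this event for each of the three martingales below.

Define $M_K=0$ and
$$M_{k+1}-M_k=\frac1{nZ_k}\sum_i\langle x^i_k-y_k,\zeta^i_k\rangle.$$
Since $\frac1n\sum_i\|x^i_k-y_k\|^2\le Z_k^2$, the conditional variance is at most $(1+o(1))\nu^2s_k^2$. Thus (15) proves (ii).

*Step 2: distance to the plan.* Combine (2) with $Z_{k+1}-Z_k\le(Z_{k+1}^2-Z_k^2)/(2Z_k)$. By (8) and (14), the quadratic terms sum to at most $CKs^2/(\theta\rho)=o(\rho)$. Therefore
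$$Z_l-Z_j\le\sum_{k=j}^{l-1}\frac1{nZ_k}\sum_i\big\langle x^i_k-y_k,\ h_k+y_k-y_{k+1}-\iota_kg^i_k(x^i_k)\big\rangle+M_l-M_j+o(\rho).\tag{16}$$
Each term of the sum over $k$ is at most $C\rho/K$. Hence $Z_k\le C\rho$, and all states in the block lie within $C\rho$ of $y_K$.

*Step 3: projections and disagreement.* Sum (3) over the block. The telescoping term is at most $C\rho$ by Step 2. The inner products consist of a drift of total size $C\rho$ and a martingale covered by Step 1. With (14), this gives $\sum_{k,i}\|p^i_k\|\le C\rho$. Then (4) gives $\sum_ke_k\le CKs$. In particular,
$$\frac\rho K\sum_ke_k=o(\rho^2),\qquad\sum_k\iota_ke_k=o(\rho^2),\qquad\sum_k\frac{\iota_ke_k}{c_k}=o(\rho).\tag{17}$$

*Step 4: the bias.* We construct bounded vectors $v^i_k$ such that
$$\sum_{k,i}\iota_k\|g^i_k(x^i_k)-v^i_k\|=o(\rho),\qquad\langle y_k-\bar\xi_k,\bar v_k\rangle\le f(y_k)-f(\bar\xi_k)+o(\rho).\tag{18}$$
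Since $\|x^i_k-\bar\xi_k\|\le e_k$, the last bound in (17) allows us to replace $x^i_k$ by $\bar\xi_k$ in (18).

If $A=0$, take $v^i_k\in\partial f^i(\bar\xi_k)$ and use $K\iota=o(\rho)$.

If $m=1$ and $c=o(K\iota)$, take $v^i_k=g^i_k(\bar\xi_k)$. The map $g^i_k$ is the derivative of the convex function $x\mapsto\mathbb Ef^i(x+c_k\Delta U)$, where $U$ is independent and uniform on $[-1,1]$. This function differs from $f^i$ by at most $Cc=o(\rho)$, which proves (18).

It remains to treat $A>0$ with $c^3=o(\iota)$. Take $v^i_k\in\partial f^i(\bar\xi_k)$, so that only the first part of (18) needs proof. Let $G$ be a standard Gaussian vector, and put
$$\tilde f^i(x)=\mathbb Ef^i(x+cG),\qquad\tilde f=\frac1n\sum_i\tilde f^i,\qquad H_k=\operatorname{tr}\nabla^2\tilde f(\bar\xi_k).$$

For $v\in\partial f^i(x)$, the function $\psi(z)=f^i(x+cz)-f^i(x)-c\langle v,z\rangle$ is convex and nonnegative, and $\psi(0)=0$. Because $\mathbb EV\Delta^\top=I$,
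$$\|g^i_k(x)-v\|\le\frac Cc\sup_{\|z\|\le C}\psi(z).$$
The value $\psi(z)$ is at most the average of $\psi$ over the unit ball about $z$. The Gaussian density is bounded below on bounded sets, so the supremum is at most $C\,\mathbb E\psi(G)$. Convexity and Gaussian integration by parts give
$$\mathbb E\psi(G)\le\mathbb E\langle\nabla\psi(G),G\rangle=c^2\operatorname{tr}\nabla^2\tilde f^i(x).$$
Consequently,
$$\sum_i\|g^i_k(\bar\xi_k)-v^i_k\|\le CcH_k.\tag{19}$$

The function $\tilde f$ is convex and $L$-Lipschitz, and its third derivatives are bounded by $C/c^2$. Taylor's formula and the lower bound on the covariance give
$$\mathbb E[\tilde f(\bar\xi_k+\bar u_k)-\tilde f(\bar\xi_k)\,|\,\mathcal F_k]\ge\tfrac12\nu^2s_k^2H_k-C\rho/K-Cs^3/c^2.$$
By Steps 2 and 3, the increments inside this expectation have sum at most
$$\tilde f(\bar\xi_{NK})-\tilde f(\bar\xi_K)+L\sum_k\|\bar p_k\|\le C\rho.$$
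Their centered parts form a martingale covered by Step 1. Hence $s^2\sum_kH_k\le C\rho+CKs^3/c^2$. Multiplying by $\iota c/s^2=c^3/\iota$ gives
$$\iota c\sum_kH_k\le C\rho\Big(\frac{c^3}\iota+\frac sc\Big)=o(\rho).$$
Here $s/c\le\rho/(Kc^2)\to0$ because $A>0$. Together with (19), this proves (18).

*Step 5: conclusion.* In (16), replace $g^i_k(x^i_k)$ by $v^i_k$. This costs $o(\rho)$ by (18), since $\|x^i_k-y_k\|\le\sqrt nZ_k$. Next replace $x^i_k$ by $\bar\xi_k$, apply the second part of (18), and replace $\bar\xi_k$ by $z_k$. Since $Z_k\ge\theta\rho$, these three operations cost at most
$$\frac1{\theta\rho}\Big(\frac{C\rho}K\sum_ke_k+K\iota\cdot o(\rho)\Big)=o(\rho).$$
The result is (10). ∎

### C. Proof of Lemma 7

*The case $A=0$.* If $\|y_K-z\|\ge\gamma\rho$, keep $y_k$ constant. Otherwise, move at constant speed during $[K,2K]$ along a segment of length $2\gamma\rho$ in $X$, and then stop. Such a segment exists for large $K$, because $\operatorname{diam}X\ge2r_0$. In both cases $\|y_{NK}-z\|\ge\gamma\rho$.

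Put $h_k=y_{k+1}-y_k$. Since $\rho\sim s\sqrt{K\ell}$, the entropy (9) is at most $C\gamma^2\ell$, with $C$ independent of $N$. Choose $\gamma$ so that this is at most $\ell/2$. Finally, $\|z_k-y_k\|\le Z_k$ gives $\sum\Phi_k/Z_k\le L\sum\iota_k=o(\rho)$.

*The case $0<A<A^*$.* Choose $\mu<\kappa<\mu'$ with $A\mu'^2<\epsilon\nu^2$, and write $R=R_K$. We construct a control for the inclusion of Lemma 1, with $y(0)=y_K$, such that
$$\|\lambda\|\le C,\qquad J:=\int_0^R\frac{\|\lambda(t)\|^2}{2(R-t)}\,dt\le\mu'^2,\qquad\|y(R)-\xi^*\|\ge\gamma_0R.\tag{20}$$
The constants $C$ and $\gamma_0>0$ will not depend on $K$, $N$ or $y_K$.

First consider a solution that starts at $\xi^*$, over a short horizon $T$. Put $\varepsilon_0=(\kappa-\mu)^2/(8\kappa)$. By convexity and the definition of $\mu$, there is a unit vector $v$ such that, for small $r\ge0$,
$$\xi^*+rv\in X,\qquad f(\xi^*+rv)\le f(\xi^*)+(\mu+\varepsilon_0)r.$$
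Use the control
$$\lambda(t)=2\kappa(1-t/T)v,\qquad\text{for which}\qquad\int_0^T\frac{\|\lambda\|^2}{2(T-t)}\,dt=\kappa^2.\tag{21}$$

Compare $y$ with $\hat y(t)=\xi^*+r(t)v$, where $r(t)=\kappa(2t-t^2/T)-\mu t\in[0,\kappa T]$. The derivative of $\hat y$ is $\lambda-\mu v$, so (1) gives
$$\begin{aligned}\tfrac12\tfrac d{dt}\|y-\hat y\|^2&\le f(\hat y)-f(y)+\mu\langle y-\hat y,v\rangle\\&\le\varepsilon_0r-\mu\|y-\xi^*\|+\mu\langle y-\xi^*,v\rangle\le\varepsilon_0\kappa T.\end{aligned}$$
Thus $\|y(T)-\hat y(T)\|\le(\kappa-\mu)T/2$. Since $r(T)=(\kappa-\mu)T$,
$$\|y(T)-\xi^*\|\ge(\kappa-\mu)T/2.\tag{22}$$

Now consider a general starting point. Choose $\eta\in(0,\frac12)$ with $\kappa^2+2\eta^2L^2\log(1/\eta)\le\mu'^2$, and put $\gamma_0=\eta(\kappa-\mu)/4$. Let $y^0$ be the solution from $y_K$ with zero control. If $\|y^0(R)-\xi^*\|\ge\gamma_0R$, then $\lambda=0$ satisfies (20).

Otherwise, follow the same path slightly faster. On $[0,(1-\eta)R]$, the path $y(t)=y^0(t/(1-\eta))$ solves the inclusion with $\lambda=\eta\dot y$. Here $\|\lambda\|\le2\eta L$, so this interval contributes at most $2\eta^2L^2\log(1/\eta)$ to $J$. The path ends within $\gamma_0R$ of $\xi^*$. On the remaining interval use (21) with $T=\eta R$. By (22) and the nonexpansiveness in Lemma 1,
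$$\|y(R)-\xi^*\|\ge2\gamma_0R-\gamma_0R.$$
This proves (20).

To obtain a plan, put
$$t_k=R-R_k,\qquad y_k=y(t_k),\qquad h_k=\int_{t_k}^{t_{k+1}}\lambda\,dt.$$
Condition (8) holds because $\lambda$ and $\dot y$ are bounded. Also $\|y_{NK}-y(R)\|\le CR_{NK}\le\gamma_0R/2$ for large $N$ and $K$. As $R$ is comparable to $\rho$, we get $\|y_{NK}-\xi^*\|\ge\gamma\rho$ with $\gamma$ independent of $N$.

Apply (1) with $z=z_k$, replace $y(t)$ by $y_k$ at a cost of $C\iota_k$, and integrate over $[t_k,t_{k+1}]$. This gives $\Phi_k\le C\iota_k^2$, and hence $\sum\Phi_k/Z_k\le C\rho/K$.

Finally, $\|h_k\|^2\le\iota_k\int_{t_k}^{t_{k+1}}\|\lambda\|^2dt$. Uniformly on the block,
$$\frac{\iota_k}{s_k^2}=\frac{kc_k^2}{k\iota_k}\sim\frac{A\ell}{\epsilon R_k}.$$
Since $R_k\ge R-t$ for $t\ge t_k$, the entropy (9) is at most $(1+o(1))A\ell J/(\epsilon\nu^2)$. Any $\chi$ strictly between $A\mu'^2/(\epsilon\nu^2)$ and $1$ therefore works. ∎
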